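# Which scratch games can be learned against an adversary? A dichotomy for static experts

Claude

*Autonomous unpublished manuscript*

**Abstract** We study scratch games in which each ticket can be used only once, an oblivious adversary fixes the rewards in $[0,1]$ and the starting dates, and each game has a *rule* listing the sets of tickets that may be scratched. The player competes with the best of $M$ static experts. An expert announces the tickets it wants when a game starts, and must be able to scratch them all by the horizon $T$. We determine exactly which rules can be learned in this model. Call a rule *nested* if, for every reward vector, one scratching order passes through an optimal set for every price per ticket. For nested rules, a parameter-free algorithm has expected regret at most $7\sqrt{MNT}$, where $N$ is a parameter of the rule that is at most its number of tickets. This order is optimal for sequences of $N$ tickets when $MN\le T$. For every other rule, two experts and two starting dates force linear regret. In particular, a rule closed under taking subsets can be learned if and only if it is a matroid, and the regret is then at most $4\sqrt{MT}$, whatever the number and sizes of the games. For matroids with a common starting date and a known horizon, we also obtain a bound that is logarithmic in $M$.

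**Keywords** Adversarial multi-armed bandits · Scratch games · Policy regret · Matroids · Precedence constraints

## 1 Introduction

In the adversarial multi-armed bandit problem, a player picks one of $M$ arms at each of $T$ rounds and sees only the reward of that arm. With no statistical assumption, it can come within $O(\sqrt{MT})$ of the best arm, and this order is optimal (Auer et al. 2002; Audibert and Bubeck 2009). The comparison is meaningful because the player's choices do not change what the arms offer later. What remains of this guarantee when every action uses something up?

Féraud and Urvoy (2013) introduced *scratch games* to model such non-reproducible experiments. A client can be called once, an ad has a fixed number of displays, and new campaigns start at unknown dates. They asked for policies with guarantees on all reward sequences. Their analysis of E3FAS evaluates a competing game on the ticket that comes next for the player. Since a ticket stays in place until it is scratched, this differs from the gain of a competitor playing alone.

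The comparison with a competitor playing alone is called *policy regret*. It is linear in general (Arora et al. 2012). It can be made sublinear when the past is forgotten, because the adversary has bounded memory (Arora et al. 2012; Dekel et al. 2014) or because the system mixes (Even-Dar et al. 2009). A scratched ticket, however, never comes back. Budgets are a known obstacle too: adversarial bandits with knapsacks have linear regret (Immorlica et al. 2019). Combinatorial bandits (Audibert et al. 2014) avoid these difficulties by building a new feasible set at every round.

Another line of work allows irreversible actions but restricts the rewards. They may be monotone in the number of pulls (Heidari et al. 2016), regular in a covariate (Gaucher 2020), or drawn from a structured Bayesian model (Xu et al. 2022). Arriving arms have likewise been studied with stochastic rewards (Chakrabarti et al. 2008; Zheng et al. 2026). The closest adversarial result is due to Pasteris et al. (2024), who recommend items without repetition. They compete with an omniscient oracle, and their bounds depend on how close the rewards are to a biclustered matrix.

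In this paper the rewards are arbitrary, and we ask which *constraints* allow learning. We know of no earlier characterization of this kind. Each game comes with a rule, such as a fixed order, a frequency cap or a system of quotas. The competitors are $M$ static experts, which announce their requests when each game starts and complete them by the horizon. Section 2 defines this model, and Sect. 3 introduces nested rules and their stride $N$. We then prove three groups of results:

- If all rules are nested, the algorithm XFIX has regret at most $7\sqrt{MNT}$. It needs to know neither the horizon nor the future games (Sect. 4).
- Every rule that is not nested has linear minimax regret. For the fixed sequences of Féraud and Urvoy, with $N\le T$ tickets each, the minimax regret has order $\min(T,\sqrt{MNT})$ (Sect. 5).
- If all rules are matroids, all games start together, $T$ is known and each expert requests $T$ of $n$ tickets, a second algorithm has regret at most $\sqrt{8n\ln M}$ (Sect. 6).

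The central step is an exchange property of nested rules (Lemma 1). We combine it with the stationary distribution device used for internal regret (Blum and Mansour 2007), and with the regularizer of Audibert and Bubeck (2009) in the anytime form of Zimmert and Seldin (2021).

## 2 Problem setup: scratch games with rules

For a vector $y$ and a set $I$, let $y(I)=\sum_{e\in I}y_e$ and let $\mathbf 1_I$ be the indicator vector of $I$. For a nonnegative vector $v$, let $|v|$ be the sum of its coordinates. We write $S+e$ for $S\cup\{e\}$.

A *rule* is a finite set $E$ of tickets together with a family $\mathcal F$ of *feasible* subsets. We write $S\to J$ if $J$ can be obtained from $S$ by adding one ticket at a time through feasible sets. We assume that $\mathcal F$ contains $\emptyset$ and some nonempty set, and that $\emptyset\to J$ for all $J\in\mathcal F$. The following examples will recur.

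- A *sequence*: the feasible sets are the prefixes of a fixed order. This is the original scratch game.
- A *precedence rule*: the feasible sets are the down-sets of a partial order.
- A *hereditary rule*: every subset of a feasible set is feasible.
- A *matroid*: a hereditary rule such that, for all feasible $I,J$ with $|I|<|J|$, the set $I+e$ is feasible for some $e\in J\setminus I$. A campaign with a cap per user and a total budget is an example.

Game $i$ has a starting date $t_i$, a rule $(E_i,\mathcal F_i)$, and a reward $x_e\in[0,1]$ for each ticket. Ticket sets are disjoint, and finitely many games start at each date. Each expert $j\in\{1,\dots,M\}$, with $M\ge2$, *requests* a set $H^j_i\in\mathcal F_i$. Requests of different experts may overlap or exclude one another. An oblivious adversary fixes all these data in advance.

At the beginning of round $t_i$, the player learns the rule of game $i$ and the $M$ requests. At each round it either passes, or scratches one new ticket $e$ of a started game and observes $x_e$. The set $S_i$ of tickets it has scratched in game $i$ must remain feasible. Its gain after $T$ rounds is $G_T$.

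An expert playing alone also scratches one ticket per round. Its *backlog*, and the value of its requests, are

$$b^j_0=0,\qquad b^j_t=\Big(b^j_{t-1}+\sum_{i:\,t_i=t}|H^j_i|-1\Big)^+,\qquad X^j_t=\sum_{i:\,t_i\le t}x(H^j_i).$$

The expert is *on time* at $T$ if $b^j_T=0$. In that case $X^j_T$ is exactly its gain when playing alone. When all experts are on time, the regret is

$$R_T=\max_j X^j_T-\mathbb E[G_T].$$

One may think of the experts as targeting rules applied to each new campaign. Any feasible list of at most $T$ scratches that is fixed in advance also defines an expert that is on time.

Finally, let $R^*_T(\mathcal F,M)$ be the minimax value of $R_T$ when every game has rule $\mathcal F$. The adversary chooses the number of games, their dates, the rewards and the on-time requests.

## 3 Nested rules

### 3.1 Introduction

Let $y\in\mathbb R^E$ and $\lambda\in\mathbb R$. A feasible set is *optimal at price $\lambda$* if it maximizes $y(J)-\lambda|J|$ over $\mathcal F$. The price stands for the value of a round spent on another game. A *chain* is a sequence of feasible sets that starts at $\emptyset$ and grows by one ticket at a time.

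**Definition 1** A rule is *nested* if, for every $y\in\mathbb R^E$, there is a chain that contains an optimal set for every price.

This is a deterministic, undiscounted form of the condition of Whittle (1980) for bandit superprocesses, required here for all rewards. For $S\in\mathcal F$, define the polytope of possible continuations

$$P(S)=\operatorname{conv}\{\mathbf 1_{J\setminus S}:\ S\subseteq J\in\mathcal F\}.$$

It contains $0$. The edges of $P(\emptyset)$ give a finite test for nestedness.

**Proposition 1**

*(a) A rule is nested if and only if $I\to J$ whenever $\mathbf 1_I$ and $\mathbf 1_J$ are adjacent vertices of $P(\emptyset)$ with $|I|<|J|$.*

*(b) In a nested rule, $S\to J$ for all feasible sets $S\subseteq J$.*

*(c) Matroids and precedence rules are nested.*

*(d) A hereditary nested rule is a matroid.*

Parts (c) and (d) are variants of classical facts (Edmonds 1971; Sidney 1975). Very small rules can fail to be nested. By (d), the matchings of a path with three edges are an example. Such a rule arises when each user and each page slot may be used only once.

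### 3.2 An exchange property

Let $\Gamma(S)$ be the cone generated by $P(S)$. A *move* at $S$ is a nonempty set $I$, disjoint from $S$, such that $S\cup I$ is feasible and $\mathbf 1_I$ spans an extreme ray of $\Gamma(S)$. The cone is polyhedral and pointed, so the moves generate it. In a nested rule, every move can be played in $|I|$ rounds by Proposition 1(b).

The *stride* of a rule is the largest size of a move, over all $S$. It is at most $|E|$. A matroid of any size has stride 1, and a sequence of $N$ tickets has stride $N$.

**Lemma 1** *Consider a nested rule, and disjoint sets $S,I$ such that $S$ and $S\cup I$ are feasible. Every $v\in P(S)$ can be written as*

$$v=v'+d,\qquad v'\in P(S\cup I),\quad d\in\Gamma(S),\quad |d|\le|I|.$$

Thus, whatever the player scratches, any plan $v$ can be repaired by removing a part $d$ that is no larger than what was played. Moreover, $d$ is a combination of moves that the player could have made instead. The proofs are in Appendices A.1 and A.2.

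## 4 An adversarial algorithm for nested rules

### 4.1 Introduction

The player cannot simply treat the experts as arms. After following one expert, it may have consumed or forbidden the tickets wanted by another.

We therefore keep, for each expert $j$, a *plan* $v^j\in\prod_iP_i(S_i)$. This is the part of its requests that has not yet been accounted for, and it is always compatible with the player's position. After each move we remove part of every plan and credit the expert with the value of that part. Over time, an expert's credits add up to the value of its requests, up to a backlog term.

The player then has to match the average credit of the experts. The credits depend on its move, so the distribution of that move must solve a fixed point equation.

### 4.2 XFIX

The algorithm XFIX (*eXchange and FIXed point*) works in stages and plays one action per stage. Let $\mathcal A$ consist of the current moves of all started games, together with the action *pass*. For a move $a=I$, let $L_a=|I|$ and $u_a=\mathbf 1_I/|I|$. For the pass, let $L_a=1$ and $u_a=0$.

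For every expert $j$ and every $a\in\mathcal A$, we choose a decomposition

$$v^j=w^{j,a}+d^{j,a},\qquad |d^{j,a}|=\min(L_a,|v^j|),\tag{1}$$

where $w^{j,a}$ is a valid plan after $a$ has been played, and $d^{j,a}\in\prod_i\Gamma_i(S_i)$.

To obtain (1), apply Lemma 1 in the game of $a$. This gives $v^j=v'+d$ with $|d|\le\min(L_a,|v^j|)$. For the pass, take $d=0$. Then set $w^{j,a}=(1-\alpha)v'$ and $d^{j,a}=\alpha v^j+(1-\alpha)d$, with $\alpha\in[0,1]$ chosen to give the required size.

The moves generate the cones and $|d^{j,a}|\le L_a$. Hence there is a stochastic matrix $\kappa^j$ on $\mathcal A$ such that

$$d^{j,a}=L_a\sum_{a'\in\mathcal A}\kappa^j(a,a')\,u_{a'},\tag{2}$$

where any missing probability is placed on the pass.

**Algorithm 1** XFIX

Initialize $\tau=1$ and $\Lambda_j=0$ for all $j$. Repeat the following steps.

1. Register every new game $i$ with $t_i\le\tau$: set $S_i=\emptyset$, and $v^j_i=\mathbf 1_{H^j_i}$ for all $j$.
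2. Let $N'$ be the largest stride of a registered game (1 if there is none). Set $\eta=\big(N'(\tau+N'-1)\big)^{-1/2}$.
3. Let $p$ be the probability vector that minimizes $\sum_j\big(p_j\Lambda_j-2\sqrt{p_j}/\eta\big)$.
4. Compute (1) and (2). Let $q$ be a stationary distribution of $\sum_jp_j\kappa^j$, and set $q^j=q\kappa^j$.
5. Draw a pair $(j,a)$ with probability proportional to $p_j\,q^j(a)/L_a$.
6. Play $a$ for $L_a$ rounds, and let $g$ be the total reward received. Add $(L_a-g)/p_j$ to $\Lambda_j$ for the drawn expert $j$.
7. Replace every plan $v^{j'}$ by $w^{j',a}$, update the scratched sets, and add $L_a$ to $\tau$.

When the rules are listed explicitly, step 4 consists of linear programs of polynomial size.

**Theorem 1** *Suppose that all rules are nested. For every $T$, let $N\ge1$ bound the strides of the games started by time $T$. Then for every expert $j$, XFIX satisfies*

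$$X^j_T-b^j_T-\mathbb E[G_T]\le4\sqrt{MN(T+N-1)}+N-1 .$$

**Corollary 1.1** *If moreover all experts are on time at $T$, then $R_T\le7\sqrt{MNT}$. If in addition all rules are matroids, then $R_T\le4\sqrt{MT}$.*

The proofs are in Appendix A.3. The games may have different rules, and their number does not appear in the bounds. For matroids we recover the rate of the ordinary $M$-armed bandit, although no action can ever be repeated.

## 5 Lower bounds and the dichotomy

### 5.1 Introduction

If a rule is not nested, the best way to begin a game depends on the price of time. That price depends on the rewards of games that have not started yet. This creates a spend-or-save dilemma, as in Immorlica et al. (2019). The next theorem shows that every failure of nestedness produces one.

**Theorem 2** *If $(E,\mathcal F)$ is not nested, there is $c>0$ such that $R^*_T(\mathcal F,2)\ge cT$ for all $T\ge|E|$. This holds with two starting dates, even if the player knows everything except the rewards in advance.*

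For nested rules, the bound of Theorem 1 cannot be improved in general.

**Theorem 3** *Let $M\ge2$.*

*(a) If $\mathcal F$ is a sequence of $N\le T$ tickets, then $R^*_T(\mathcal F,M)\ge\frac1{512}\min(T,\sqrt{MNT})$.*

*(b) For every rule, $R^*_T(\mathcal F,M)\ge\frac1{512}\min(T,\sqrt{MT})$.*

The proofs are in Appendices A.4 and A.5.

### 5.2 The dichotomy

Theorems 1, 2 and 3 combine to give the following characterization.

**Corollary 3.1** *Fix a rule $(E,\mathcal F)$, and let $M\ge2$ and $T\ge\max(M,|E|)$. With constants depending only on the rule,*

$$R^*_T(\mathcal F,M)=\begin{cases}\Theta(\sqrt{MT})&\text{if the rule is nested,}\\ \Theta(T)&\text{otherwise.}\end{cases}$$

*In particular, a hereditary rule has sublinear minimax regret if and only if it is a matroid.*

**Corollary 3.2** *For sequences of $N\le T$ tickets and $M\ge 2$, the minimax regret is $\Theta\big(\min(T,\sqrt{MNT})\big)$, with absolute constants.*

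So in the original adversarial scratch games, regret against static experts is governed by the length of the games, whatever their number.

The experts must be required to announce their requests at the starting dates. Otherwise no policy has sublinear regret at all times, even with one-ticket games. To see this, start $m$ *risky* tickets with independent Bernoulli$(3/4)$ rewards, and $2m$ *safe* tickets worth $1/2$. Expert 1 requests the risky tickets. Expert 2 requests $m$ safe tickets. At date $m+1$ it adds all the winning risky tickets, and enough safe tickets to reach $2m$ in total.

Let $z$ be the expected number of risky tickets that the player scratches in the first $m$ rounds. Its expected regret is at least $(m-z)/4$ at time $m$. Each losing ticket costs $1/2$ against expert 2, so its expected regret is at least $z/8$ at time $2m$. One of these two numbers is at least $m/12$.

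## 6 Many experts on matroids with a common starting date

### 6.1 Introduction

Suppose now that all games are matroids and start at date 1, that $T$ is known, and that each expert requests exactly $T$ tickets in total. Let $n$ be the number of tickets requested by at least one expert. Shorter requests can be padded from a common pool of $T$ blank tickets that stand for passes, which replaces $n$ by at most $n+T$.

The direct sum of the rules, truncated to rank $T$, is a matroid. Each expert's total request is a basis of it. We use the following theorem of Brualdi (1969): *for any two bases $B',B$ of a matroid, there is a bijection $\sigma:B'\to B$ such that $B-\sigma(e)+e$ is a basis for every $e\in B'$.*

Buchbinder et al. (2014) use this bijection in their analysis of the residual random greedy algorithm, so that one optimal solution loses a uniformly random element at each step. Exchange maps also serve to update virtual bases in prophet problems (Esfandiari and Hajiaghayi 2026). Here the bijection turns all $M$ requests at once into urns drawn without replacement.

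### 6.2 Exchange and replay

Let $r_t=T-t+1$ and $h=\lceil T/2\rceil$. The algorithm keeps, for each expert, a basis $B^j_t$ of the matroid contracted by the scratched tickets. Initially $B^j_1$ is the expert's request.

**Algorithm 2** Exchange and replay

Initialize $\Lambda_j=0$ for all $j$, and set $\eta=\sqrt{2\ln M/n}$. For $t=1,\dots,T$:

1. If $t\le h$, set $p_{t,j}\propto\exp(-\eta\Lambda_j)$. Otherwise set $p_t=p_{t-h}$.
2. Draw $j_t$ from $p_t$, and scratch a uniformly random ticket $e_t$ of $B^{j_t}_t$.
3. For each $j$ with $e_t\in B^j_t$, add $(1-x_{e_t})\big/\sum_{j':\,e_t\in B^{j'}_t}p_{t,j'}$ to $\Lambda_j$.
4. For each $j$, take a Brualdi bijection $\sigma:B^{j_t}_t\to B^j_t$ that does not depend on $e_t$. Set $B^j_{t+1}=B^j_t-\sigma(e_t)$.

In the first $h$ rounds, steps 1 to 3 are the loss version of EXP4 (Auer et al. 2002).

**Theorem 4** *Under the assumptions of Sect. 6.1, Algorithm 2 has $R_T\le\sqrt{8n\ln M}$.*

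The proof is in Appendix A.6. For example, suppose that $n=O(T)$ and $\ln M=o(T)$. Then a single basis, built irrevocably, comes within $o(T)$ of the best of the $M$ candidates in expectation.

## 7 Conclusion

We have characterized the rules under which scratch games can be learned against an oblivious adversary and static, on-time experts. Nested rules have regret of order $\sqrt T$, and all other rules have linear regret. Among hereditary rules the learnable ones are the matroids, which are also those for which the greedy algorithm is optimal.

The analysis leaves two questions unanswered. Our logarithmic dependence on $M$ needs matroids and a common starting date, and we do not know whether it extends to arbitrary dates. Our experts also ignore the rewards, so the characterization does not cover experts that react to what they observe.

## Appendix

### A.1 Proposition 1

(a) Let $\mathbf 1_I$ and $\mathbf 1_J$ be adjacent, with $|I|<|J|$. Choose $y$ for which $I$ and $J$ are the only optimal sets at price 0. For small $\varepsilon>0$,

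$$I\text{ is the only optimal set at price }\varepsilon,\qquad J\text{ is the only optimal set at price }-\varepsilon.\tag{3}$$

If the rule is nested, both sets lie on one chain, so $I\to J$.

Conversely, assume the edge condition. First let the coordinates of $y$ be linearly independent over $\mathbb Q$. Let $J_0=\emptyset,J_1,\dots,J_s$ be the sets giving the successive vertices of the upper concave envelope of the points $(|J|,y(J))$, $J\in\mathcal F$. For each price, one of them is optimal.

Suppose the point of a feasible set $J$ lies on the segment between those of $J_k$ and $J_{k+1}$. Then it is a rational convex combination of the endpoints. By independence, $\mathbf 1_J$ is the same combination of $\mathbf 1_{J_k}$ and $\mathbf 1_{J_{k+1}}$, so $J$ is one of these two sets.

Thus $J_k$ and $J_{k+1}$ are the only optimal sets when the price equals the slope of their segment. They are therefore adjacent, and $J_k\to J_{k+1}$. Concatenating these paths gives the required chain.

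Finally, the set of vectors $y$ for which a given chain works is closed, and there are finitely many chains. By density, every $y$ has a chain.

(b) Take $y=2$ on $S$, $y=1$ on $J\setminus S$, and $y=-1$ elsewhere. Then $S$ is the only optimal set at price $3/2$, and $J$ is the only one at price 0.

(c) In a matroid, run the greedy algorithm in decreasing order of $y$. For every $\lambda$, the selected tickets with $y_e>\lambda$ form an optimal set (Edmonds 1971).

In a precedence rule, $I\cap J$ and $I\cup J$ are feasible whenever $I$ and $J$ are. Since $\mathbf 1_I+\mathbf 1_J=\mathbf 1_{I\cap J}+\mathbf 1_{I\cup J}$, incomparable sets are not adjacent. Moreover $I\subseteq J$ implies $I\to J$. Now apply (a).

(d) Let $I,J$ be feasible with $|I|<|J|$, and choose $\varepsilon>0$ with $\varepsilon|I|<1$. Take $y=1+\varepsilon$ on $I$, $y=1$ on $J\setminus I$, and $y=-1$ elsewhere. The chain contains $I$, which is the only optimal set at price $1+\varepsilon/2$.

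The chain also contains a set $J'$ that is optimal at price 0. By heredity, $J'\subseteq I\cup J$. Since $y(J')\ge|J|>y(I)$, the set $J'$ strictly contains $I$. By heredity again, $I+e$ is feasible for some $e\in J\setminus I$. □

### A.2 Lemma 1

Let $V_y(S)=\max\{y(J\setminus S):S\subseteq J\in\mathcal F\}$, which is the support function of $P(S)$. Write $y-\lambda$ for the vector with coordinates $y_e-\lambda$. The proof has three steps:

- We compare the effect of scratching one ticket at two different prices (Eq. (4)).
- We sum this inequality along a path from $S$ to $S\cup I$ (Eq. (5)).
- We choose the price, and conclude by comparing support functions.

We claim that if $S$ and $S+e$ are feasible, with $e\notin S$, then for all $y\in\mathbb R^E$ and $\lambda\ge0$,

$$V_y(S)-V_y(S+e)\le\lambda+V_{y-\lambda}(S)-V_{y-\lambda}(S+e).\tag{4}$$

This is trivial for $\lambda=0$, so let $\lambda>0$. Call the left side $\Delta$. We always have $V_{y-\lambda}(S)\ge y_e-\lambda+V_{y-\lambda}(S+e)$, which proves (4) when $\Delta\le y_e$.

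Otherwise, fix $\theta\in(y_e,\Delta)$. Define $z$ by $z_e=\theta$ and $z=y$ outside $S+e$. On $S$, let $z$ be a constant so large that all sets optimal for $z$ at prices 0 and $\lambda$ contain $S$.

By nestedness, one chain contains a set $J_0$ optimal for $z$ at price 0 and a set $J_\lambda$ optimal at price $\lambda$. Adding the two optimality inequalities gives $|J_\lambda|\le|J_0|$, hence $J_\lambda\subseteq J_0$.

Since $z\ge y$ outside $S$,

$$z(J_0\setminus S)\ge V_y(S)>\theta+V_y(S+e).$$

The last quantity is the maximum of $z(J\setminus S)$ over feasible $J\supseteq S+e$. Therefore $e\notin J_0$, and so $e\notin J_\lambda$. The optimality of $J_\lambda$ now gives

$$\theta-\lambda+V_{y-\lambda}(S+e)\le(z-\lambda)(J_\lambda\setminus S)=(y-\lambda)(J_\lambda\setminus S)\le V_{y-\lambda}(S).$$

Letting $\theta$ increase to $\Delta$ proves (4).

By Proposition 1(b), $S\to S\cup I$. Summing (4) along such a path gives

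$$V_y(S)-V_y(S\cup I)\le\lambda|I|+V_{y-\lambda}(S)-V_{y-\lambda}(S\cup I).\tag{5}$$

Let $D=\{d\in\Gamma(S):|d|\le1\}$, and take $\lambda=\max_{d\in D}y\cdot d\ge0$. Then $y(J\setminus S)\le\lambda|J\setminus S|$ for all feasible $J\supseteq S$, so $V_{y-\lambda}(S)=0$. Also $V_{y-\lambda}(S\cup I)\ge0$. Hence, for every $y$,

$$V_y(S)\le V_y(S\cup I)+|I|\max_{d\in D}y\cdot d .$$

The right side is the support function of the compact convex set $P(S\cup I)+|I|\,D$. This set therefore contains $P(S)$. □

### A.3 Theorem 1 and Corollary 1.1

We index the quantities of stage $k$ by $k$. The stage starts at round $\tau_k$, draws $(j_k,a_k)$, lasts $L_k$ rounds and gains $g_k$. Let $K$ be the last stage with $\tau_K\le T$. In the analysis we let that stage run to its end. Fix an expert $j$, and let $d_k=d^{j,a_k}$ be the part removed from its plan at stage $k$.

The proof has three steps:

- We bound the regret by the sum of the differences $x\cdot d_k-g_k$ (Eq. (6)).
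- We use stationarity to estimate these differences without bias (Eqs. (7) and (8)).
- We apply the regret bound of the regularized leader (Eq. (9)).

**Accounting.** Let $Q(s,t)$ be the total size of the expert's requests with dates in $(s,t]$. The recursion for the backlog gives $Q(s,T)\le b^j_T+T-s$ for $0\le s\le T$.

Let $\beta_k$ be the size of the plan at the end of stage $k$, and set $\beta_0=\tau_0=0$. By (1),

$$\beta_k=\big(\beta_{k-1}+Q(\tau_{k-1},\tau_k)-L_k\big)^+ .$$

Let $s\le K$ be the last index with $\beta_s=0$. Then $\beta_K=Q(\tau_s,\tau_K)-(\tau_{K+1}-\tau_{s+1})$. Since $\tau_{s+1}-\tau_s\le N$,

$$\beta_K+Q(\tau_K,T)\le b^j_T+N-(\tau_{K+1}-T).$$

The vector of all requests made by time $T$ is the sum of the removed parts, the final plan, and the requests dated after $\tau_K$. Rewards are at most 1, so

$$X^j_T\le\sum_{k\le K}x\cdot d_k+\beta_K+Q(\tau_K,T),\qquad G_T\ge\sum_{k\le K}g_k-(\tau_{K+1}-1-T).$$

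Combining the last three inequalities gives

$$X^j_T-b^j_T-G_T\le\sum_{k\le K}(x\cdot d_k-g_k)+N-1.\tag{6}$$

**Estimation.** Let $\mathbb E_k$ denote expectation given everything before the draw of stage $k$. Let $\hat\ell_{k,i}=\mathbf 1\{j_k=i\}(L_k-g_k)/p_{k,i}\ge0$ be the increment of $\Lambda_i$, for $i=1,\dots,M$. We omit the stage index on $p$, $q$ and $q^i$.

Stationarity means that $\sum_ip_iq^i=q$. Put $\bar L=\big(\sum_aq(a)/L_a\big)^{-1}$. Then the pair $(i,a)$ is drawn with probability $\bar Lp_iq^i(a)/L_a$, the action $a$ is drawn with probability $\bar Lq(a)/L_a$, and $\mathbb E_k[L_k]=\bar L$. By (2),

$$\mathbb E_k[x\cdot d_k]=\bar L\sum_{a,a'}q(a)\,\kappa^j(a,a')\,x\cdot u_{a'}=\bar L\sum_{a}q^j(a)\,x\cdot u_{a}.$$

Action $a$ gains $L_a\,x\cdot u_a$, so

$$\mathbb E_k[\hat\ell_{k,j}]=\bar L\sum_aq^j(a)(1-x\cdot u_a)=\mathbb E_k[L_k-x\cdot d_k].$$

Since $p\cdot\hat\ell_k=L_k-g_k$, we obtain

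$$\mathbb E_k[x\cdot d_k-g_k]=\mathbb E_k[p\cdot\hat\ell_k-\hat\ell_{k,j}].\tag{7}$$

Using $0\le L_k-g_k\le L_k\le N$, we also obtain

$$\mathbb E_k\Big[\sum_ip_i^{3/2}\hat\ell_{k,i}^{\,2}\Big]\le\bar L\sum_i\sqrt{p_i}\sum_aq^i(a)L_a\le N\sqrt M\;\mathbb E_k[L_k].\tag{8}$$

**The regularized leader.** The rates $\eta_k$ are nonincreasing. On every trajectory,

$$\sum_{k\le K}(p_k\cdot\hat\ell_k-\hat\ell_{k,j})\le\frac{2\sqrt M}{\eta_K}+\sum_{k\le K}\eta_k\sum_ip_{k,i}^{3/2}\hat\ell_{k,i}^{\,2}.\tag{9}$$

We recall the standard proof. On the simplex, let $\psi(p)=2\sqrt M-2\sum_i\sqrt{p_i}$, which lies in $[0,2\sqrt M]$. Define

$$F_k(p)=p\cdot\sum_{l<k}\hat\ell_l+\frac{\psi(p)}{\eta_k},\qquad\Phi_k=\min_p\big(F_k(p)+p\cdot\hat\ell_k\big),\qquad\Phi_0=0.$$

The minimizer $p_k$ of $F_k$ has positive coordinates, and $F_k(p_k)\ge\Phi_{k-1}$. For $p$ in the simplex, put $\delta_i=\sqrt{p_i}-\sqrt{p_{k,i}}$. First-order optimality gives

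$$F_k(p)=F_k(p_k)+\sum_i\frac{\delta_i^2}{\eta_k\sqrt{p_{k,i}}}.$$

Moreover $(p_i-p_{k,i})\hat\ell_{k,i}\ge2\sqrt{p_{k,i}}\,\delta_i\hat\ell_{k,i}$. Minimizing over each $\delta_i$ yields

$$\Phi_k\ge\Phi_{k-1}+p_k\cdot\hat\ell_k-\eta_k\sum_ip_{k,i}^{3/2}\hat\ell_{k,i}^{\,2}.$$

Summing over $k$, and using $\Phi_K\le\sum_{k\le K}\hat\ell_{k,j}+2\sqrt M/\eta_K$, proves (9).

**Conclusion.** We have $K\le T$. Both $\eta_k$ and the event $\{k\le K\}=\{\tau_k\le T\}$ are determined before the draw of stage $k$. We may therefore take expectations term by term in (6) and (9). With (7) and (8), this gives

$$X^j_T-b^j_T-\mathbb E[G_T]\le\mathbb E\Big[\frac{2\sqrt M}{\eta_K}+\sqrt M\sum_{k\le K}\eta_kN'_kL_k\Big]+N-1.$$

Here we used (8) with $N'_k$ in place of $N$, which is valid because all actions of stage $k$ have length at most $N'_k$.

The first term is at most $2\sqrt{MN(T+N-1)}$. Every round $t$ of stage $k$ satisfies $t\le\tau_k+N'_k-1$, so $\eta_kN'_k\le\sqrt{N/t}$. Stage $K$ ends by round $T+N-1$. Hence the second term is at most

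$$\sqrt{MN}\sum_{t\le T+N-1}t^{-1/2}\le2\sqrt{MN(T+N-1)}.$$

This proves Theorem 1.

If $T\ge N$, the bound is at most $(4\sqrt2+1)\sqrt{MNT}\le7\sqrt{MNT}$. If $T<N$, then $R_T\le T\le\sqrt{MNT}$. For matroids, take $N=1$. This proves Corollary 1.1. □

### A.4 Theorem 2

By Proposition 1(a), there are adjacent vertices $\mathbf 1_I,\mathbf 1_J$ with $|I|<|J|$ for which $I\to J$ fails. In particular $I\ne\emptyset$.

Apply one increasing affine map to the coordinates of $y$ and to the two prices in (3). We obtain $x\in[0,1]^E$, prices $\lambda_1,\lambda_2\in[1/4,1]$ and $\delta\in(0,1/4]$ with the following property. At price $\lambda_1$, the set $I$ beats every other feasible set by at least $\delta$. At price $\lambda_2$, the same holds for $J$.

Let $m=\lfloor T/|J|\rfloor$. Only the last $m|J|$ rounds are used, and we call them *active*.

- At the first active round, $m$ *early* games start, each with reward vector $x$.
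- After $m|I|$ active rounds, $m(|J|-|I|)$ *late* games start. All their tickets are worth $\lambda$, where $\lambda=\lambda_1$ in world 1 and $\lambda=\lambda_2$ in world 2.
- Expert 1 requests $I$ in each early game and one ticket in each late game.
- Expert 2 requests $J$ in each early game and nothing in the late games.

Both experts are on time. Let $Z$ be the number of active rounds in which the player passes, and let $F_i$ be its final set in early game $i$. Then

$$G_T=\lambda(m|J|-Z)+\sum_i(x-\lambda)(F_i),$$

$$X^1_T=\lambda m|J|+m\,(x-\lambda)(I),\qquad X^2_T=\lambda m|J|+m\,(x-\lambda)(J).$$

Let $S_i$ be the player's set in early game $i$ after $m|I|$ active rounds, and let $U=\#\{i:S_i\ne I\}$. The law of $U$ is the same in both worlds.

In world 1, put $B=\#\{i:F_i\ne I\}$, so that $X^1_T-G_T\ge\delta(Z+B)$. At least $U-B$ games have $F_i=I$ and $S_i\ne I$, and each of these has $|S_i|\le|I|-1$. The other games with $F_i=I$ have $|S_i|=|I|$. The remaining $B$ games have $|S_i|\le|I|+|E|-1$. Therefore

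$$m|I|-Z\le\sum_i|S_i|\le m|I|-(U-B)+(|E|-1)B.$$

This gives $U\le Z+|E|B$, and hence $X^1_T-G_T\ge\delta U/|E|$.

In world 2, $S_i=I$ implies $F_i\ne J$. Hence $X^2_T-G_T\ge\delta(m-U)$.

In one of the two worlds, the regret is thus at least

$$\max\Big(\frac{\delta\,\mathbb E[U]}{|E|},\ \delta\,(m-\mathbb E[U])\Big)\ge\frac{\delta m}{|E|+1}\ge\frac{\delta T}{2|E|(|E|+1)}.\qquad\square$$

### A.5 Theorem 3

We adapt the change of measure of Auer et al. (2002). The sequences are built so that an observation costs about $N/2$ rounds, and so that leaving a game after the observation is useless.

(a) Let $m=\lfloor T/N\rfloor$ and $T'=mN\ge T/2$. When $T'$ rounds remain, start $M$ groups of $m$ games. Expert $j$ requests all the tickets of group $j$, so it is on time.

Let $r=\lceil N/2\rceil$. In each game, the first $N-r$ tickets are worth 0, and the last $r$ tickets share a value $\xi\in\{3/4,1\}$. These values are independent across games. Under $\mathbb P_0$ they are uniform. Under $\mathbb P_j$, the probability that $\xi=1$ is raised to $1/2+\varepsilon$ in group $j$, where $\varepsilon=\frac18\min(1,\sqrt{M/m})$.

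Set $\lambda=\frac rN\big(\frac78+\frac\varepsilon4\big)$. Then $\mathbb E_j[X^j_T]=\lambda T'$ and $\lambda\ge\varepsilon/8$.

A game is *opened* when its first nonzero ticket is scratched. This event is independent of that game's $\xi$. If $k$ tickets of a game are scratched, call the gain minus $\lambda k$ its *net gain*.

An unopened game has net gain $-\lambda k$. An opened game has net gain at most $r\xi-\lambda N$. Indeed, it can be unfinished only if $r\ge2$, and then $\lambda\le2/3<\xi$.

Under $\mathbb P_j$, the mean of $r\xi-\lambda N$ is 0 in group $j$, and $-r\varepsilon/4\le-\varepsilon N/8$ in the other groups. So the expected net gain of a game is at most 0 in group $j$, and at most $-\varepsilon\,\mathbb E_j[k]/8$ elsewhere. A pass has net gain $-\lambda$. If $T_j$ is the number of rounds spent on group $j$, it follows that

$$\mathbb E_j[X^j_T-G_T]\ge\frac\varepsilon8\big(T'-\mathbb E_j[T_j]\big).\tag{10}$$

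Let $O_j$ be the number of opened games in group $j$. Opening a game takes at least $N/2$ rounds, so $\sum_jO_j\le2m$. By the chain rule, the Kullback–Leibler divergence between the laws of the play under $\mathbb P_0$ and $\mathbb P_j$ is

$$-\tfrac12\ln(1-4\varepsilon^2)\,\mathbb E_0[O_j]\le4\varepsilon^2\,\mathbb E_0[O_j].$$

Pinsker's and Jensen's inequalities then give

$$\frac1M\sum_j\mathbb E_j[T_j]\le\frac{T'}M+2\varepsilon T'\sqrt{\frac mM}\le\frac{3T'}4 .$$

By (10), for some $j$ and some fixed choice of rewards, the regret is at least

$$\frac{\varepsilon T'}{32}=\frac1{256}\min\big(T',\sqrt{MNT'}\big)\ge\frac1{512}\min\big(T,\sqrt{MNT}\big).$$

(b) Choose a ticket $e$ such that $\{e\}$ is feasible. Use the construction of (a) with $N=1$ on the copies of $e$, and give reward 0 to all other tickets. Scratching one of those brings neither gain nor information, so a player facing one-ticket games can simulate it by a pass. The bound of (a) therefore applies. □

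### A.6 Theorem 4

At round $t$, the set $B^j_t-\sigma(e_t)+e_t$ is a basis of the current contraction, and it contains $e_t$. Hence $B^j_{t+1}$ is a basis after contracting $e_t$. In particular, every ticket chosen by the algorithm may legally be scratched.

Given the past and $j_t$, the ticket $\sigma(e_t)$ is uniform in $B^j_t$, because $\sigma$ is a bijection. Therefore $\mu^j_t=x(B^j_t)/r_t$ is a martingale for $t\le T$, with mean $X^j_T/T$. The conditional expected reward at round $t$ is $p_t\cdot\mu_t$. Thus

$$X^j_T-\mathbb E[G_T]=\sum_{t=1}^T\rho_t,\qquad\rho_t=\mathbb E[\mu^j_t-p_t\cdot\mu_t].$$

For $t\le T-h$, the vector $p_{h+t}=p_t$ is known before round $t$. The martingale property then gives $\rho_{h+t}=\rho_t$. Since $T-h\le h$, it suffices to prove that $\sum_{t\le s}\rho_t\le\sqrt{2n\ln M}$ for every $s\le h$.

Let $\pi_t(e)=\sum_{i:\,e\in B^i_t}p_{t,i}$, so that ticket $e$ is scratched with probability $\pi_t(e)/r_t$. The increment $\hat\ell_{t,i}$ of $\Lambda_i$ is nonnegative. Given the past, it satisfies

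$$\mathbb E_t[\hat\ell_{t,i}]=1-\mu^i_t,\qquad\mathbb E_t\Big[\sum_ip_{t,i}\hat\ell_{t,i}^{\,2}\Big]\le\sum_{e:\,\pi_t(e)>0}\frac{\pi_t(e)}{r_t}\cdot\frac1{\pi_t(e)}\le\frac n{r_t}.$$

The usual bound for exponential weights with nonnegative losses, obtained from $e^{-z}\le1-z+z^2/2$ for $z\ge0$, is

$$\sum_{t\le s}(p_t\cdot\hat\ell_t-\hat\ell_{t,j})\le\frac{\ln M}\eta+\frac\eta2\sum_{t\le s}\sum_ip_{t,i}\hat\ell_{t,i}^{\,2}.$$

We have $r_t\ge h$ for $t\le h$. Taking expectations gives

$$\sum_{t\le s}\rho_t\le\frac{\ln M}\eta+\frac{\eta n}2=\sqrt{2n\ln M}.\qquad\square$$
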